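# Condition-Number and Growth Thresholds for Kahan's Automatic Step-Size Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kahan's gradient descent (KGD) step-sizes use function values to estimate curvature, and they agree with the Barzilai–Borwein (BB) step-sizes on quadratics. Meng, Shen, Xue and Zhang [arXiv:2508.06002] studied a long and a short KGD step-size and placed them in an adaptive method. We determine several limits of global convergence for these methods. Without line search, the long KGD method converges on all $L$-smooth, $\mu$-strongly convex functions, from all initial data, if and only if $L/\mu<\kappa_*=3.7423\ldots$. This constant is the same in every dimension. For the short KGD method the threshold depends on the dimension: the method converges in one variable whenever $L/\mu\le15/2$, but it has a six-point cycle in the plane with $L/\mu=7$. Finally, consider $C^3$ objectives with a compact initial level set, and runs of the adaptive method with positive trial step-sizes. With the long step-size such a run meets every positive gradient tolerance if the objective grows at most cubically, while any supercubic growth bound allows convergence to a non-stationary point. With the short step-size this failure occurs even under linear growth.

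## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $G$, and consider
$$\min_{x\in\mathbb R^n}f(x).\tag{1.1}$$
A gradient method computes $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=G(x_k)$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the step-sizes of Barzilai and Borwein [1] are
$$\alpha_{k+1}^{\rm BB1}=\frac{s_k^Ts_k}{s_k^Ty_k},\qquad \alpha_{k+1}^{\rm BB2}=\frac{s_k^Ty_k}{y_k^Ty_k}.$$
On a strongly convex quadratic with condition number $\kappa$, Li and Sun [9] proved the R-linear rate $1-1/\kappa$ for BB1. Yang and Yuan [13] recently found the sharp rate $(\kappa-1)/(\kappa+1)$ for both rules and showed that it also holds locally for nonquadratic functions. Global convergence can fail: Burdakov, Dai and Huang [2] gave a strongly convex function on which both rules cycle through four points.

Kahan [8] proposed step-sizes that also use function values, one for points far from a minimizer (Regime 0) and one for points near it (Regime 1). The latter equals BB1 on quadratics [7]. Meng, Shen, Xue and Zhang [10] call it the long KGD step-size and introduce a short one, which equals BB2 on quadratics. They give a local R-linear convergence theorem for both and adapt the cycle of [2] to the long one. They also state a global convergence theorem for an adaptive method, `KGDadp`, which backtracks with the Regime 0 step-size.

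We ask how far the local theorem extends to a global one, and what the adaptive method needs. Let $\mathcal F_{\mu,L}(\mathbb R^n)$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient. Let $\kappa^{\rm l}(n)$ be the supremum of the ratios $L/\mu$ for which the long KGD method, without line search, converges on this whole class from every $x_0$ and every $\alpha_0>0$. Define $\kappa^{\rm s}(n)$ in the same way for the short method.

Any step-size in $[1/L,1/\mu]$ gives $\|g_{k+1}\|\le\max\{1-\mu/L,\,L/\mu-1\}\|g_k\|$ (compare the proof of [2, Lemma 3.1]), so both thresholds are at least $2$. The example of [10] gives $\kappa^{\rm l}(n)<5.12$; see Remark 3.1. We know of no better earlier bounds, and of no earlier cycle for the short step-size. Our contributions are the following.

1. In every dimension $\kappa^{\rm l}(n)=\kappa_*=3.7423\ldots$. Below $\kappa_*$ the convergence is R-linear with a factor independent of $n$. At $\kappa_*$ there is a cycle, and above $\kappa_*$ there is a $C^\infty$ example that fails on an open set of initial data; see Theorem 3.1.

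2. For the short step-size, $\kappa^{\rm s}(n)\le7<15/2\le\kappa^{\rm s}(1)\le11$ for all $n\ge2$; see Theorem 3.2. Thus the two step-sizes, which a change of variables relates on quadratics [10, Section 3.2], differ qualitatively on general strongly convex functions.

3. Under the assumptions of [10], and for runs with positive trial step-sizes, cubic growth of $f$ is the sharp growth condition for `KGDadp` with the long step-size to meet every positive tolerance. With the short step-size even linear growth does not suffice; see Theorem 4.1. In particular, [10, Theorem 4.1] does not hold as stated.

Our convergence proofs combine interpolation inequalities, as in performance estimation [4, 12]. Building cycles by interpolation and then smoothing them is an idea used for the heavy-ball method in [5].

Section 2 recalls the step-sizes and gives two tools. Section 3 treats strongly convex functions, Section 4 treats the adaptive method, and Section 5 lists what remains open.

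## 2 Kahan's step-sizes and two auxiliary lemmas

Norms are Euclidean. Write $D(x,z)=f(x)-f(z)-G(z)^T(x-z)$, and write $D_h$ for the same expression formed with a function $h$. We use the identity
$$D(x,z)=D(x,p)+D(p,z)+(G(p)-G(z))^T(x-p).\tag{2.1}$$
The step-sizes of [8, 10] can be written as follows.

**Definition 2.1.** Let $\alpha>0$ and $x^+=x-\alpha G(x)$. The long and short KGD step-sizes for $x^+$ are
$$\mathcal K_1(x,\alpha)=\frac{\|x^+-x\|^2}{2D(x^+,x)},\qquad \mathcal K_1^{\rm s}(x,\alpha)=\frac{2D(x^+,x)}{\|G(x^+)-G(x)\|^2}.$$
The Regime 0 step-size for $x$ is
$$\mathcal K_0(x,\alpha)=\alpha\left(3+\frac{24\,[f(x^+)-f(x)]}{\alpha\,[\|G(x)+G(x^+)\|^2+4\|G(x)\|^2]}\right)^{-1/2}.\tag{2.2}$$

The *long KGD method* uses $\alpha_{k+1}=\mathcal K_1(x_k,\alpha_k)$, and the *short KGD method* uses $\alpha_{k+1}=\mathcal K_1^{\rm s}(x_k,\alpha_k)$. If $g_k=0$, all later iterates are set equal to $x_k$.

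A convex function $h$ with $\Lambda$-Lipschitz gradient satisfies [11, Theorem 2.1.5]
$$2D_h(x,z)\ge\|\nabla h(x)-\nabla h(z)\|^2/\Lambda.\tag{2.3}$$
For $f\in\mathcal F_{\mu,L}$, the number $2D(x,z)$ lies between $\mu\|x-z\|^2$ and $L\|x-z\|^2$, and also between $\|G(x)-G(z)\|^2/L$ and $\|G(x)-G(z)\|^2/\mu$ [11, Section 2.1]. Hence both methods have $\alpha_k\in[1/L,1/\mu]$ for $k\ge1$.

**Lemma 2.1.** *Let $h$ be convex with $1$-Lipschitz gradient. For every weight $\sigma\in[0,1]$,*
$$\|\nabla h(x)-\nabla h(z)-\sigma(x-z)\|^2\le\sigma^2\|x-z\|^2+2(1-2\sigma)D_h(x,z).$$

*Proof.* The difference of the two sides is affine in $\sigma$. For $\sigma=0$ the claim is (2.3). For $\sigma=1$ it is (2.3) with $x$ and $z$ exchanged, because $D_h(x,z)+D_h(z,x)=(\nabla h(x)-\nabla h(z))^T(x-z)$. ∎

The next lemma is a smooth form of the interpolation theorem of [12].

**Lemma 2.2.** *Let $\Lambda>0$, let $\ell_j(x)=a_j^Tx-c_j$ be finitely many affine functions, and let $X\subset\mathbb R^n$ be finite. Suppose that each $x\in X$ is assigned an index $i=i(x)$ such that*
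$$2(\ell_i(x)-\ell_j(x))>\|a_i-a_j\|^2/\Lambda\qquad\text{for all }j\ne i.\tag{2.4}$$
*Then some $C^\infty$ function $f\in\mathcal F_{1,1+\Lambda}(\mathbb R^n)$ equals $\frac12\|\cdot\|^2+\ell_{i(x)}$ near each $x\in X$.*

*Proof.* Put $q=\max_j\{\ell_j+\|a_j\|^2/(2\Lambda)\}$. Its Moreau envelope $h(x)=\min_w\{q(w)+\frac\Lambda2\|x-w\|^2\}$ is convex with $\Lambda$-Lipschitz gradient. Condition (2.4) says that only the $i$th term of $q$ is active at $w=x-a_i/\Lambda$. This $w$ is therefore the minimizer, and $h(x)=\ell_i(x)$. The same holds near $x$, since (2.4) is strict. Convolve $h$ with an even mollifier of small support and add $\frac12\|\cdot\|^2$. ∎

## 3 Convergence of KGD step-sizes for strongly convex functions

### 3.1 The long KGD step-size

Let $r_*=0.46557\ldots$ be the real root of $r(1+r)^2=1$, and put
$$\kappa_*=\frac2{1-r_*}=3.7423\ldots$$
Fix $\kappa<\kappa_*$ and $f\in\mathcal F_{\mu,L}(\mathbb R^n)$ with $L/\mu\le\kappa$. For $0<\bar r<r_*$ define
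$$\nu=\bar r^2+1/\bar r-2,\qquad\gamma=\bar r(1-\bar r^2),\qquad\rho=\gamma/\nu.$$
Since $\nu-\gamma=(1-\bar r)(1-\bar r(1+\bar r)^2)/\bar r>0$, we have $\rho<1$. As $\bar r\uparrow r_*$, both $\nu$ and $\gamma$ tend to $1/(\kappa_*-1)=0.3646\ldots$. We can therefore fix $\bar r$, depending only on $\kappa$, so that
$$1+1/\nu\ge\kappa,\qquad0.46<\bar r<0.47,\qquad0.36<\gamma<\nu<0.37.\tag{3.1}$$
In particular $8\gamma^2>1$ and $1/(4\nu)<\rho^2$.

Multiplying $f$ by a positive constant and dividing $\alpha_0$ by it leaves the iterates unchanged, so we may take $\mu=\nu$. Then $h=f-\frac\nu2\|\cdot\|^2$ is convex with $1$-Lipschitz gradient. Write $1/\alpha_k=\nu+\theta_k$, so that $\theta_k\in[0,1]$ for $k\ge1$. The long method satisfies
$$2D_h(x_{k+1},x_k)=\theta_{k+1}\|s_k\|^2,\qquad g_{k+1}=\nabla h(x_{k+1})-\nabla h(x_k)-\theta_ks_k.\tag{3.2}$$
Put $S(\sigma,\tau)=\sigma^2+(1-2\sigma)\tau$. Lemma 2.1 with weight $\theta_k$ gives
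$$\|s_{k+1}\|^2\le\frac{S(\theta_k,\theta_{k+1})}{(\nu+\theta_{k+1})^2}\,\|s_k\|^2\qquad(k\ge1).\tag{3.3}$$

To reach $\kappa_*$ we also compare iterates that are two steps apart. Consider three consecutive iterates, labelled $x_1,x_2,x_3$. Replacing $f$ by $c^{-2}f(c\,\cdot)$ with a suitable $c>0$, assume $\|s_1\|=1$. Set
$$\sigma=\theta_1,\quad\omega=1-\sigma,\quad\theta=\theta_2,\quad r=\sqrt{1-\theta},\quad b=\nu+\theta,\quad P=\|s_2\|,$$
and define, for $p\ge0$,
$$N(p)=S(\sigma,\theta)+\frac{\sigma(r^2-\omega^2)}b-b(b+1+\omega)p^2,\qquad A(p)=\theta^2p^2+\frac\theta{b+\sigma}N(p).$$

**Lemma 3.1.** *We have $bP\ge\omega-r$ and $\|g_3\|^2\le A(P)+\theta_3P^2$.*

*Proof.* Put $\pi=s_1^Ts_2$, $u=\nabla h(x_2)-\nabla h(x_1)$ and $v=\nabla h(x_3)-\nabla h(x_2)$. By (3.2), $u=\sigma s_1-bs_2$ and $g_3=v-\theta s_2$. We apply Lemma 2.1 three times.

For $(x_2,x_1)$ with weight $1$ it gives $\|\omega s_1+bs_2\|\le r$. Hence $bP\ge\omega-r$ and
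$$2\omega\pi\le(r^2-\omega^2)/b-bP^2.\tag{3.4}$$
For $(x_3,x_2)$ with weight $0$ it gives $\|v\|^2\le\theta_3P^2$.

For $(x_3,x_1)$ we take the weight $\sigma$, which eliminates the unknown product $s_1^Tv$. By (2.1), $2D_h(x_3,x_1)=\theta+\theta_3P^2+2\sigma\pi-2bP^2$. Therefore
$$\|v-(b+\sigma)s_2\|^2\le\sigma^2(1+2\pi+P^2)+(1-2\sigma)(\theta+\theta_3P^2+2\sigma\pi-2bP^2).$$
Expanding and using (3.4), we find
$$\begin{aligned}E:=\|v\|^2-2(b+\sigma)v^Ts_2&\le S(\sigma,\theta)+2\sigma\omega\pi-b(b+2\omega)P^2+(1-2\sigma)\theta_3P^2\\&\le N(P)+\theta_3P^2.\end{aligned}$$
With $\lambda=\theta/(b+\sigma)\in[0,1)$ we have $\|g_3\|^2=\theta^2P^2+\lambda E+(1-\lambda)\|v\|^2$, and the claim follows. ∎

**Lemma 3.2.** *If $\sigma\le\frac12$, $\theta>\gamma$ and $\theta P\ge\gamma$, then $A(P)\le\gamma^2$.*

*Proof.* The function $A$ decreases on $[0,\infty)$, because $\theta(b+\sigma)<b(b+1+\omega)$.

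*Case 1: $r\ge\bar r$.* Put $p=\gamma/\theta\le P$. It suffices to show $N(p)\le0$, since then $A(P)\le A(p)\le\gamma^2$. We have $p\ge\bar r$ and
$$bp=\gamma+\nu p\ge\gamma+\nu\bar r=1-\bar r.$$
For fixed $\theta$, the second derivative of $N(p)$ in $\sigma$ is $2+(4-6\sigma)/b>0$. So only the endpoints $\sigma=0$ and $\sigma=\frac12$ need checking. At $\sigma=0$,
$$N(p)=\theta-bp(bp+2p)\le1-\bar r^2-(1-\bar r)(1+\bar r)=0.$$
At $\sigma=\frac12$, (3.1) gives
$$N(p)=\frac14+\frac{3/4-\theta}{2b}-bp\Big(bp+\frac32p\Big)\le\frac14+\frac{0.39}{1.44}-(1-\bar r)\Big(1+\frac{\bar r}2\Big)<0.53-0.65<0.$$

*Case 2: $r<\bar r$.* Now $b>1$ and $\omega>r$. Since $t-t^3$ increases on $[0,\bar r]$, we have $\theta r<\gamma$ and so $P>r$. We show that $A(P)\le\theta^2r^2$.

Put $p=(\omega-r)/b$, so that $0<p\le P$ by Lemma 3.1. From $S(\sigma,\theta)=\omega^2+(1-2\omega)r^2$ we get
$$\begin{aligned}N(p)&=S(\sigma,\theta)-(\omega-r)^2-\big[(1-\omega)(\omega+r)+(1+\omega)(\omega-r)\big]p\\&=2\omega(1-r)(r-p).\end{aligned}$$
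Note also that $b(p+r)=\omega+(b-1)r\ge\omega$.

If $p\le r$, then
$$N(r)=(r-p)\big[2\omega(1-r)-(b+1+\omega)\,b(p+r)\big]\le0,$$
and so $A(P)\le A(r)\le\theta^2r^2$.

If $p>r$, then $\omega>(b+1)r$. This gives $p+r\le2\omega/(b+1)$ and $b+\sigma\le(b+1)(1-r)$. Consequently $(1+r)(p+r)(b+\sigma)\le2\omega$, and
$$A(P)\le A(p)=\theta^2r^2+\theta(1-r)(p-r)\Big[(1+r)(p+r)-\frac{2\omega}{b+\sigma}\Big]\le\theta^2r^2.\qquad∎$$

**Theorem 3.1.** *Consider the long KGD method in any dimension $n\ge1$.*

*(i) For each $\kappa<\kappa_*$ there is $\rho<1$, depending only on $\kappa$, such that for all $f\in\mathcal F_{\mu,L}(\mathbb R^n)$ with $L/\mu\le\kappa$, all $x_0$ and all $\alpha_0>0$,*
$$\|s_{k+3}\|\le\rho\max\{\|s_k\|,\|s_{k+1}\|,\|s_{k+2}\|\}\qquad(k\ge1).\tag{3.5}$$
*The iterates converge R-linearly to the minimizer $x^*$, with factor at most $\rho^{1/3}$.*

*(ii) The method has a four-point cycle on some $f\in\mathcal F_{1,\kappa_*}(\mathbb R^n)$.*

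*(iii) For each $\kappa>\kappa_*$ there are a $C^\infty$ function $f\in\mathcal F_{1,\kappa}(\mathbb R^n)$ and a nonempty open set of pairs $(x_0,\alpha_0)$ from which the iterates approach a four-point cycle.*

*Proof.* (i) Relabel the indices $k,\dots,k+3$ as $0,\dots,3$, and assume $s_3\ne0$. We use three facts:

- $S$ is convex in its first argument.
- $\tau/(\nu+\tau)^2\le1/(4\nu)$ for $\tau\ge0$.
- $S(\sigma,\tau)/(\nu+\tau)^2\le\sigma^2/\nu^2$ for $\sigma\ge\gamma$ and $\tau\ge0$, because $1-2\sigma<0.28<2\sigma^2/\nu$.

If $\theta_2\le\gamma$, these facts and (3.3) give $\|s_3\|^2\le\max\{1/(4\nu),\rho^2\}\|s_2\|^2=\rho^2\|s_2\|^2$. So assume $\theta_2>\gamma$. Then
$$\|s_3\|\le\theta_2\|s_2\|/\nu.\tag{3.6}$$

Suppose that $\theta_1\ge\frac12$. By convexity, $S(\theta_0,\theta_1)\le\max\{\theta_1,1-\theta_1\}=\theta_1$ and $\theta_2S(\theta_1,\theta_2)\le\theta_2\max\{\frac14,1-\theta_2\}\le\frac14$. Hence
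$$\|s_3\|^2\le\frac{\theta_2^2}{\nu^2}\cdot\frac{S(\theta_1,\theta_2)}{(\nu+\theta_2)^2}\cdot\frac{\|s_0\|^2}{4\nu}\le\frac{\|s_0\|^2}{64\nu^4}\le\rho^2\|s_0\|^2.$$

Suppose instead that $\theta_1<\frac12$, and normalize $\|s_1\|=1$. If $\theta_2P<\gamma$, then (3.6) gives $\|s_3\|\le\rho$. Otherwise, note that $S(\theta_1,\theta_2)\le\max\{\theta_2,\frac14\}=\theta_2$, so $P^2\le1/(4\nu)$. Lemmas 3.1 and 3.2 then yield
$$(\nu+\theta_3)^2\|s_3\|^2=\|g_3\|^2\le\gamma^2+\frac{\theta_3}{4\nu}\le\gamma^2\Big(1+\frac{2\theta_3}\nu\Big)\le\rho^2(\nu+\theta_3)^2.$$
This proves (3.5). The rate follows from $\mu\|x_k-x^*\|\le\|g_k\|\le L\|s_k\|$.

(ii) Let $m=\kappa_*-1=(1+r_*)/(1-r_*)$, and define $f\in\mathcal F_{1,\kappa_*}(\mathbb R)$ by
$$f(x)=\begin{cases}\frac12x^2+m|x|,&|x|\ge1,\\[2pt]\frac{m+1}2x^2+\frac m2,&|x|\le1.\end{cases}\tag{3.7}$$
Consider iterates at which $f$ and $f'$ are given by the first formula. Two consecutive iterates of the same sign produce the step-size $1$, and this step-size takes a point $-a<0$ to $m$. Since $2D(m,-a)=(a+m)^2+4m^2$, the next step-size and the next iterate are
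$$\alpha(a)=\frac{(a+m)^2}{(a+m)^2+4m^2},\qquad\phi(a)=m-2m\,\alpha(a).$$
As $2m/(m+1)=1+r_*$, we get $\alpha(1)=r_*/(1+r_*)$ and $\phi(1)=1$. By symmetry, $x_0=-1$ and $\alpha_0=1$ generate the cycle $-1\to m\to1\to-m\to-1$. For $n>1$, add half the squared norm of the other coordinates and start them at zero.

(iii) Let $e$ be a unit vector. Apply Lemma 2.2 with $\Lambda=\kappa-1>m$, $\ell_\pm(x)=\pm m\,e^Tx$ and $X=\{\pm e,\pm me\}$. It gives a $C^\infty$ function equal to $\frac12\|x\|^2+m|e^Tx|$ near $X$.

Let $(x_0,\alpha_0)$ be close to $(-me,\alpha(1))$. Then $x_1$ is close to $-e$, so $\alpha_1=1$, $x_2=me$, and $x_3=ae$ with $a$ close to $1$. Every two further steps reverse the sign and replace $a$ by $\phi(a)$. The fixed point $1$ attracts, because
$$|\phi'(a)|=\frac{4m\,\alpha(a)(1-\alpha(a))}{a+m}\le\frac m{a+m}<1.\qquad∎$$

**Remark 3.1.** The four points and the outer branches of (3.7) are those of [10, Section 4.1], which follows [2]. There the branches are joined by a quartic, and $C^2$ matching gives the condition number $1+3m/2=5.11\ldots$. The main content of Theorem 3.1 is part (i): once the quartic is replaced by a quadratic, no example in any dimension, periodic or not, has a smaller condition number.

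### 3.2 The short KGD step-size

For the short step-size, examples in one variable are no longer the worst.

**Theorem 3.2.** *Consider the short KGD method.*

*(i) If $f\in\mathcal F_{\mu,L}(\mathbb R)$ and $L/\mu\le15/2$, the method converges R-linearly from every $x_0$ and every $\alpha_0>0$.*

*(ii) For each $n\ge2$ it has a six-point cycle on some $C^\infty$ function in $\mathcal F_{1,7}(\mathbb R^n)$.*

*(iii) It has a three-point cycle on some $C^\infty$ function in $\mathcal F_{1,11}(\mathbb R)$.*

*Proof.* (i) Take any $k\ge1$ with $g_k\ne0$ and relabel it as $1$. Replace $f$ by $\alpha_1s_1^{-2}f(x_1+s_1\,\cdot)$. Then $x_1=0$, $g_1=-1$, $\alpha_1=1$ and $x_2=1$, and all difference quotients of $G$ lie in $[2/15,15/2]$. We claim that
$$\min\{|g_2|,|g_3|,|g_4|\}<1.\tag{3.8}$$
Suppose not. As $G$ is strictly increasing, $J:=g_2\ge1$. Put $y=J+1$, $\delta=2D(x_2,x_1)$ and $P=J\delta/y^2$, so that $x_3=1-P$.

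*Case 1: $x_3>0$.* Then $1\le g_3<J$, and $G(\xi)=1$ for some $\xi\in[4/15,x_3]$. In particular $P\le1-\xi\le11/15$. By (2.1) and (2.3),
$$\delta=2D(1,\xi)+2D(\xi,0)+4(1-\xi)\ge\tfrac2{15}\big((J-1)^2+4\big)+4P.$$
Since $\delta-4P=P(J-1)^2/J$, the number $j=J-1>0$ satisfies $\frac{11}2j^2\ge(j+1)(j^2+4)$. This is impossible, because
$$(j+1)(j^2+4)-\tfrac{11}2j^2=(j-\tfrac52)^2(j+\tfrac12)+\tfrac j4+\tfrac78>0.$$

*Case 2: $x_3=-a\le0$.* By (2.3), $2y-\delta=2D(x_1,x_2)\ge y^2/8$. Hence
$$8a=8(P-1)\le9-y-16/y\le\min\{1,\,y-2\},$$
where we used $y+16/y\ge8$ and $2y+16/y>11$. Write $g_3=-1-c$, so that $0\le c\le8a$. Since $\alpha_3\ge2/15>a$, we have $x_4=-a+(1+c)\alpha_3>0$.

On the other hand, (2.1) and $D(x_3,x_1)\le ac$ give
$$(y+c)^2\alpha_3=2D(x_3,x_2)\le(2y-\delta)+2a(y+c).$$
Therefore
$$x_4\le\frac{(1+c)(2y-\delta)}{(y+c)^2}+a\,\frac{2+c-y}{y+c}.$$
The last term is nonpositive. From $P\ge1$ we get $2y-\delta\le(J^2-1)/J<J$, and also $(y+c)^2\ge4J(1+c)$. So $0<x_4<\frac14$, which forces $|g_4|<1$. This contradiction proves (3.8).

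The normalized functions $G$ form a compact set for locally uniform convergence. The iterates up to the first index with $|g_j|<1$ depend continuously on $G$. Hence the minimum in (3.8) is at most some constant $\rho<1$ that does not depend on $G$. In the original variables, each $k\ge1$ is thus followed within three steps by an index $j$ with $|g_j|\le\rho|g_k|$. Since also $|g_{k+1}|\le\frac{15}2|g_k|$, the convergence is R-linear.

(ii) As before, it suffices to take $n=2$. Put
$$T=\frac{149}{21504},\qquad\tau=\sqrt T,\qquad2c=\frac{1307}{28}=\frac{59}4+4608T=52-768T.\tag{3.9}$$
For $x=(\xi,\zeta)$ define
$$\ell_\pm(x)=-3\xi\pm41\tau\zeta,\qquad\hat\ell_\pm(x)=13\xi\pm31\tau\zeta-c.$$
Let $X$ consist of the points $x_1,x_2,x_3$ in the table below and their mirror images under $\zeta\mapsto-\zeta$. A mirror image is assigned the function with the opposite subscript. Each entry shows the two sides of (2.4) for $\Lambda=6$, rounded to two decimals.

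| point | assigned | $\ell_+$ | $\ell_-$ | $\hat\ell_+$ | $\hat\ell_-$ |
|---|---|---|---|---|---|
| $x_1=(3,41\tau)$ | $\hat\ell_+$ | $43.64>42.78$ | $90.23>48.65$ | – | $35.23>4.44$ |
| $x_2=(-1,23\tau)$ | $\ell_+$ | – | $26.14>7.77$ | $81.87>42.78$ | $101.63>48.65$ |
| $x_3=(0,7\tau)$ | $\ell_+$ | – | $7.95>7.77$ | $47.65>42.78$ | $53.66>48.65$ |

Lemma 2.2 gives a $C^\infty$ function $f\in\mathcal F_{1,7}(\mathbb R^2)$. Start at $x_0=(0,-7\tau)$ with $\alpha_0=1$. The gradients at $x_0,x_1,x_2$ are
$$g_0=(-3,-48\tau),\qquad g_1=(16,72\tau),\qquad g_2=(-4,64\tau),$$
so $x_1=x_0-g_0$, $x_2=x_1-\frac14g_1$ and $x_3=x_2-\frac14g_2$. The method selects exactly these step-sizes, because (3.9) gives
$$\begin{aligned}2D(x_1,x_0)&=105+8208T-2c=\tfrac14(361+14400T)=\tfrac14\|y_0\|^2,\\2D(x_2,x_1)&=48+784T+2c=\tfrac14(400+64T)=\tfrac14\|y_1\|^2.\end{aligned}$$
The points $x_2$ and $x_3$ share an affine function, so $\alpha_3=1$. Since $x_3$ is the mirror image of $x_0$, three mirrored steps lead back to $(x_0,\alpha_0)$.

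(iii) Let $P=1.1746\ldots$ be the positive root of $31P^2+70P-125=0$, and put $2c=11-36P/5=2.542\ldots$. Assign the affine function $-x$ to the points $0$ and $1-P$, and assign $4x-c$ to the point $1$. Condition (2.4) holds with $\Lambda=10$, since $\frac52<2c<\frac{15}2$.

The gradients at $0$, $1$ and $1-P$ are $-1$, $5$ and $-P$. From $x_0=0$ and $\alpha_0=1$ we get $x_1=1$, $\alpha_1=(11-2c)/36=P/5$ and $x_2=1-P$. By the equation for $P$,
$$\alpha_2=\frac{P^2+10(P-1)+2c}{(P+5)^2}=1-\frac1P.$$
Thus $x_3=0$ and $\alpha_3=1$. ∎

**Remark 3.2.** If $m=2+\sqrt5$ in (3.7), both BB rules run through the cycle of [2], and the condition number is below $5.24$. So in one variable the short KGD step-size tolerates a strictly larger condition number than the other three step-sizes tested in [10].

## 4 Adaptive KGD method for general objectives

We now drop convexity and work under the hypothesis of [10].

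**Assumption 4.1.** The function $f$ is $C^3$, and $\Omega=\{x:f(x)\le f(x_0)\}$ is compact.

Fix $0<\eta<\frac13$, an integer $M\ge0$ and a tolerance $\epsilon\ge0$. Put $F_k=\max_{0\le j\le\min(k,M)}f(x_{k-j})$, the reference value of the nonmonotone line search [6].

**Algorithm 1** (`KGDadp` [10]). Given $x_0$ and $\alpha_0>0$, repeat for $k=0,1,\dots$ while $\|g_k\|>\epsilon$:

1. While $f(x_k-\alpha_kg_k)>F_k-\eta\alpha_k\|g_k\|^2$, replace $\alpha_k$ by $\mathcal K_0(x_k,\alpha_k)$.
2. Set $x_{k+1}=x_k-\alpha_kg_k$, and compute the trial step-size $\alpha_{k+1}$.

The four versions in [10] compute the trial step-size by $\mathcal K_1$, $\mathcal K_1^{\rm s}$, BB1 or BB2. For nonconvex $f$ it may be negative or undefined. We set this difficulty aside and call a run *regular* if all its trial step-sizes are finite and positive. In a regular run each rejection multiplies the step-size by at most $(3-6\eta)^{-1/2}<1$, so Step 1 is finite [10, Lemma 4.1].

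**Theorem 4.1.**

*(i) Let Assumption 4.1 hold, and let $f(x)\le C(1+\|x\|^3)$ for some $C$ and all $x$. Then every regular run of the version with $\mathcal K_1$ and $\epsilon>0$ terminates.*

*(ii) Let $\psi$ be nondecreasing with $\psi(t)/t^3\to\infty$ as $t\to\infty$. There is a coercive $C^\infty$ function $f:\mathbb R\to\mathbb R$, with $f(x)\le\psi(|x|)$ for large $|x|$, that has the following property. For $x_0=-1$, $\alpha_0=\frac14$ and $\epsilon<1$, each of the four versions has an infinite regular run that converges to a non-stationary point.*

*(iii) For the version with $\mathcal K_1^{\rm s}$, the same failure occurs, with no rejected step, on a $C^\infty$ function with $f(x)=|x|$ for $|x|\ge2$.*

*Proof.* (i) Suppose that $\|g_k\|>\epsilon$ for all $k$. The sequence $F_k$ is nonincreasing, and the iterates stay in $\Omega$. Let $\Lambda>0$ bound $\|\nabla^2f\|$ on a ball containing all points within distance $1$ of $\Omega$, and let $\xi=\max_\Omega\|G\|$.

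Every trial step-size after the first is at least $1/\Lambda$. Every positive $\alpha\le c_0:=\min\{1/\Lambda,1/\xi\}$ is accepted, so a rejected $\alpha$ exceeds $c_0$. The growth bound gives $f(x_k-\alpha g_k)-f(x_k)\le C'(1+\alpha^3)$, with $C'>0$ independent of $k$. For a rejected $\alpha$, (2.2) therefore yields
$$\mathcal K_0(x_k,\alpha)^{-2}\le\frac3{\alpha^2}+\frac{6C'(1+\alpha^3)}{\alpha^3\epsilon^2}\le\frac3{c_0^2}+\frac{6C'(1+c_0^{-3})}{\epsilon^2}.$$
So all accepted step-sizes are at least some $\underline\alpha>0$. Then $F_{k+M+1}\le F_k-\eta\underline\alpha\epsilon^2$ for all $k$, which contradicts the boundedness of $f$ on $\Omega$.

For (ii) and (iii) we prescribe the iterates and build $f$ around them, in the manner of [3]. Let $x_k=-2^{-k}$ and $s_k=2^{-k-1}$. Let $\chi\ge0$ be a $C^\infty$ function supported in $(0,1)$, symmetric about $\frac12$, with integral $1$. Given numbers $0<\varepsilon_k\le2^{-k^2}$ and $0\le\beta_k<1$, define
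$$f(-1)=0,\qquad f'(-1)=-2,\qquad f''(x)=\sum_{k\ge0}\varepsilon_k\Big(\chi-\frac{\beta_k}2\chi'\Big)\Big(\frac{x-x_k}{s_k}\Big).$$
This function is $C^\infty$, since the supports are disjoint and $\varepsilon_ks_k^{-j}\to0$ for each $j$. Modify it smoothly outside $[-1,1]$ so that $f(x)=|x|$ for $|x|\ge2$. Integration gives
$$y_k=\varepsilon_ks_k,\qquad2D(x_{k+1},x_k)=(1-\beta_k)\varepsilon_ks_k^2.\tag{4.1}$$
Hence $g_k\in[-2,-1]$ for all $k$, and $f'(0)\le-1$.

The step-size $a_k=s_k/|g_k|$ leads from $x_k$ to $x_{k+1}$. It is accepted, because
$$f(x_{k+1})-f(x_k)\le-s_k|g_k|+\tfrac12s_k^2\le-\tfrac12a_kg_k^2.$$
As $a_0=\frac14$, it remains to make the algorithm select $a_k$ for every $k\ge1$.

(iii) Take $\varepsilon_k=2^{-k^2}$. This fixes all $g_k$ and $a_k$. Then take $\beta_k=1-\varepsilon_ka_{k+1}$. By (4.1), the short trial step-size at $x_{k+1}$ is $(1-\beta_k)/\varepsilon_k=a_{k+1}$.

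(ii) Take $\beta_k=0$. By (4.1), all four versions propose $t_k=1/\varepsilon_{k-1}$ at $x_k$. Put
$$z_k=x_k+t_k|g_k|,\qquad H_k=f(x_k)+\frac5{24}\,t_kg_k^2\Big(\frac{t_k^2}{a_k^2}-3\Big).$$
These numbers depend only on $\varepsilon_0,\dots,\varepsilon_{k-1}$. If $\varepsilon_{k-1}\to0$ with the earlier ones fixed, then $z_k\to\infty$ and $H_k/z_k^3$ has a finite positive limit. With $z_0=1$, we can therefore choose the $\varepsilon_k$ successively so that
$$z_k\ge z_{k-1}+3,\qquad z_k\le H_k\le\psi(z_k-1)\qquad(k\ge1).$$
On each interval $[z_k-1,z_k+1]$, use a smooth cutoff to replace $f(x)=x$ by a convex combination of $x$ and $H_k$ that equals $H_k$ near $z_k$. On these intervals $x-1\le f(x)\le\max\{x,\psi(x)\}$, so $f$ is coercive and has the required growth.

The trial point $z_k$ is rejected, since $f(z_k)=H_k>0\ge F_k$. Substituting $f(z_k)=H_k$ and $f'(z_k)=0$ into (2.2) gives $\mathcal K_0(x_k,t_k)=a_k$. ∎

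**Remark 4.1.** The functions in (ii) and (iii) satisfy Assumption 4.1, so they contradict the assertion of [10, Theorem 4.1] that every limit point is stationary. There are two causes. The lower bound on $\mathcal K_0$ in [10, Lemma 4.2] uses Hessian bounds valid on $\Omega$ at trial points that may lie far outside $\Omega$. In addition, a positive short trial step-size can be arbitrarily small when $f$ is nonconvex. Part (i) recovers termination, which is weaker than stationarity of all limit points.

## 5 Concluding remarks

On smooth strongly convex functions, the long KGD method needs no globalization exactly when the condition number is below $\kappa_*=3.7423\ldots$, whatever the dimension. The short method has a larger threshold in one variable, and that threshold drops in the plane. For regular runs of the adaptive method with the long step-size, the cubic model behind Kahan's Regime 0 formula sets the admissible growth of the objective.

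We have not determined the exact thresholds of the short method. The bounds obtained here are $15/2\le\kappa^{\rm s}(1)\le11$ and $2\le\kappa^{\rm s}(n)\le7$ for $n\ge2$. It is open whether $\kappa^{\rm s}(n)>\kappa_*$ in every dimension.
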